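# The Limits of Information Sharing in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to buyers described by contexts, and only sees whether each offer is accepted. The valuation noise is usually assumed to have the same law in every context. We let this law depend, in an unknown Lipschitz way, on the expected valuation, and we study two models. For linear valuations in dimension $d$, the minimax regret is $\tilde\Theta(\min\{T^{3/4}+d^{1/3}T^{2/3},\,T^{4/5}\})$. It is attained by estimating valuations from uniformly random prices. For $\beta$-Hölder valuations and oblivious contexts, the minimax exponent is $\max\{\frac34,\frac{d+\beta}{d+2\beta}\}$. It is attained without estimating valuations at all. When the valuation law depends on $k$ unknown Hölder functions, the exponent $\frac{d+2\beta}{d+3\beta}$ of Tullii et al. is optimal if and only if $d\le k\beta$.

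## 1 Introduction

In contextual dynamic pricing, a seller observes a context, posts a price, and earns that price if the buyer's hidden valuation is at least as large. Each round reveals one bit. To learn quickly, she must reuse in one context what she has learned in the others.

Tullii, Gaucher, Merlis and Perchet [1] do so for valuations $g(x_t)+\xi_t$ with i.i.d. noise. Their algorithm VAPE estimates $g$ from uniformly random prices, and pools its observations of the noise across all levels of $g$. They leave open the optimal dependence on the dimension in the linear model, and they conjecture that their non-parametric rate is tight. They also ask what happens when the noise depends on the context.

We take up the last question, and study the first two within it. We allow the whole shape of the noise to change with $g(x)$, as it does when expensive goods attract a different mix of buyers. Contexts with equal expected valuations still share a demand curve, but the seller is not told which contexts these are. The two valuation models then behave in opposite ways. Uniform-price estimation gives the optimal rate for linear valuations, whereas for Hölder valuations it is better to copy good prices from other contexts.

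### 1.1 Related Work

Without contexts, the optimal regret is of order $T^{2/3}$ [2]. This exponent remains optimal for linear valuations with i.i.d. noise [1, 3], even without continuity of the noise c.d.f. [4]. Gong, You and Zhang [5] reduce the factor $d^{2/3}$ of [1] to $d^{1/3}$, for i.i.d. contexts and given a sup-norm regression oracle. The $T^{2/3}$ lower bounds that we know of have no factor growing with $d$. For smooth and strongly unimodal revenues, the dimension costs only an additive $\sqrt{dT}$ [6].

For non-parametric models, the exponent $\frac{d+\beta}{d+2\beta}$ is that of two-armed bandits with covariates [7]. The exponent $\frac{d+2\beta}{d+3\beta}$ is that of continuum-armed bandits run separately in each bin of contexts [8]. Han et al. [9] prove that the latter is optimal in a pricing and inventory model where demand is an unrestricted Hölder function of the context.

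**Table 1.** Regret bounds for unknown noise distributions.

| Model | Noise law | Regret |
|---|---|---|
| Linear | Fixed | $\tilde O(d^{2/3}T^{2/3})$ [1], $\tilde O(d^{1/3}T^{2/3})$ [5], $\tilde\Omega(T^{2/3})$ [3] |
| Linear | Depends on $g(x)$ | $\tilde\Theta(\min\{T^{3/4}+d^{1/3}T^{2/3},T^{4/5}\})$ **[this work]** |
| Hölder | Fixed | $\tilde O(T^{\frac{d+2\beta}{d+3\beta}})$ [1] |
| Hölder | Depends on $g(x)$ | $T^{\max\{\frac34,\frac{d+\beta}{d+2\beta}\}+o(1)}$, oblivious contexts **[this work]** |

Our linear model is a single-index bandit with one link per price. Arya and Song [10] study such bandits with finitely many arms, and leave the dependence on the number of arms open. Ma and Cai [11] obtain an additive dependence on $d$ for monotone links under further conditions. Our lower bound shows that the dimension and the number of arms can multiply.

Several of our tools have precedents. Hiding a perturbation in a flat revenue curve goes back to [2], oscillating links are known to hide a direction [12], and the splitting of Gaussian observations is a case of data thinning [13]. Alternating between random items and items recommended by other users is an idea of [14]. Spreading information at all distances comes from spatial gossip [15], and our induction over scales resembles arguments for long-range percolation [16].

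### 1.2 Outline and Contributions

- For linear valuations, we determine the minimax regret jointly in $d$ and $T$, up to logarithms. The lower bound $d^{1/3}T^{2/3}$ holds even if the unknown part of the noise law is the same in all contexts.
- For Hölder valuations, we determine the minimax exponent under oblivious contexts. For both oblivious and adaptive contexts, we find how many context-dependent parameters it takes to make the rate of [1] optimal.

Section 2 presents the model, and Section 3 the price-copying scheme. Sections 4 and 5 treat linear and non-parametric valuations. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model and Notations

In round $t\le T$, the seller sees $x_t\in\mathbb R^d$, posts $p_t\in\mathbb R$, and observes $o_t=\mathbb 1\{p_t\le y_t\}$, where $y_t\in[-1,1]$. Given the past, $x_t$ and $p_t$, the valuation satisfies
$$\mathbb P(y_t\ge p)=D(p,G(x_t)),\qquad \mathbb E[y_t]=g(x_t).$$
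The *index* $G=(g,g_2,\dots,g_k)$ takes values in a closed convex set $\mathcal M\subset\mathbb R^k$. Both $G$ and the demand function $D$ are unknown. Thus $y_t=g(x_t)+\xi_t$, where $\xi_t$ is centered and its law depends on $G(x_t)$. Our main case is $k=1$.

Let $\pi(x,p)=pD(p,G(x))$ and $V(x)=\max_p\pi(x,p)$. The regret is
$$R_T=\sum_{t\le T}\big(V(x_t)-\pi(x_t,p_t)\big).$$
Contexts are *oblivious* if they are fixed or drawn in advance, and *adaptive* if they may depend on past prices and valuations. The *minimax exponent* is the infimum of the $\gamma$ for which some policy guarantees $\mathbb E R_T=O(T^\gamma)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. The symbol $\lesssim$ hides a constant independent of $T$. In the linear model, it is also independent of $d$.

### 2.2 Assumptions

We fix $L\ge 8$. The first assumption is made throughout, and the other two define the two models.

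**Assumption 1.** $|D(p,m)-D(p,m')|\le L\|m-m'\|_\infty$ for all $p$ and all $m,m'\in\mathcal M$.

**Assumption 2 (linear).** $k=1$ and $g(x)=x^\top\theta$, with $\|\theta\|\le1$ and $\|x_t\|\le1$.

**Assumption 3 (Hölder).** Contexts lie in $[0,1]^d$, and $\|G(x)-G(x')\|_\infty\le\|x-x'\|_\infty^\beta$ for some $\beta\in(0,1]$.

The seller knows $T,L,d,k,\beta$. After rescaling, both models of [1] are special cases, with $k=1$ and $D(p,m)=1-F(p-m)$. Our algorithms need no continuity in the price. Our hard instances have valuations in $[0,1]$ and $8$-Lipschitz c.d.f.s.

We use two facts repeatedly. For $p\in[0,1]$, both $\pi(x,p)$ and $V(x)$ are $L$-Lipschitz in $G(x)$. Also, since demand is non-increasing, the grid $\epsilon\mathbb Z\cap[0,1)$ always contains a price with revenue at least $V(x)-\epsilon$.

### 2.3 Information Sharing under Context-Dependent Noise

Take $k=1$. At precision $\epsilon$, there are about $1/\epsilon$ valuation levels, each with its own best price among $1/\epsilon$ candidates. Testing one price costs a regret of order $1/\epsilon$. Even if $g$ is known, the regret is therefore of order $\epsilon^{-3}+T\epsilon$, which gives $T^{3/4}$.

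It remains to find which contexts share a level. Uniform prices do this at a cost $\epsilon^{-2}$ per parameter of $g$. Nearly optimal prices could lower this cost to $\epsilon^{-1}$, provided that they carry information on $g$. They need not do so, because a change in the noise can cancel a change in the mean.

In the linear model, an informative price may be impossible to recognize until $\theta$ is approximately known. In the Hölder model, a good price can be recognized within a single bin, and then tried in other bins.

## 3 Algorithmic Approach

We describe a scheme called Copy–Test for the Hölder model. The linear model only requires standard tools, which appear in Section 4.

### 3.1 Outline of the Algorithm

Set $q=d/\beta\ge1$. Let $\mathcal C_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-\lceil j/\beta\rceil}$. These partitions are nested, $|\mathcal C_j|\le2^{d+jq}$, and $G$ varies by at most $2^{-j}$ on each cell.

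**Layers and blocks.** The scheme has layers $r=1,\dots,R$ and integer parameters $S_r$. Set
$$\Lambda=\lceil6\log T\rceil,\quad \epsilon_r=2^{-r},\quad \delta_r=2^{r-R},\quad n_r=4^r\Lambda,\quad \ell_r=S_rn_r/\delta_r.$$
The *bins* of layer $r$ are the cells of $\mathcal C_r$. Layer 1 receives all rounds. In each bin, layer $r$ cuts the rounds it receives into consecutive *blocks* of $\ell_r$ rounds. A block starts with $S_r$ consecutive *slots* of $n_r$ rounds, and its remaining rounds are passed to layer $r+1$. Since $\delta_R=1$, every round belongs to exactly one slot. This schedule depends only on the contexts.

**Certificates.** A certificate $(c,p,b)$ asserts that $\pi(x,p)\ge b$ for all $x$ in the cell $c$. We start with $([0,1]^d,0,0)$. For a bin $c$, take the current certificate of largest value among those whose cell contains $c$. Its value is denoted $b(c)$, and its price $a(c)$ is the *incumbent* of $c$. The value $b(c)$ never decreases.

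**Testing.** Each slot tests one candidate price. The rules that choose the candidates are given in Section 5.

> **Algorithm 1: Copy–Test, one slot of layer $r$ in bin $c$, with candidate $p$.**
> Set $i=0$, and write $\Delta_i=\sqrt{\Lambda/i}+L\epsilon_r$. In each round of the slot:
> 1. If $i=0$ or $\bar\pi_i+\Delta_i\ge b(c)$, post $p$ and increase $i$ by one. Let $\bar\pi_i$ be the mean revenue of these $i$ offers, and issue the certificate $(c,p,\bar\pi_i-\Delta_i)$.
> 2. Otherwise, post $a(c)$.

### 3.2 A First Bound on the Regret

Let $\mathcal E$ be the event that $|\bar\pi_i-\pi(x,p)|\le\Delta_i$ for every slot, every $i\ge1$ that it reaches, and every $x$ in its bin. By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(\mathcal E)\ge1-2T^{-10}$. On $\mathcal E$, all certificates are true. Moreover, once a slot is over,
$$b(c)\ge\pi(x,p)-2(1+L)\epsilon_r\qquad\text{for all }x\in c.\tag{1}$$
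Indeed, either the test in step 1 has failed, or $i$ has reached $n_r$.

A block $v$ is *complete* once its slots are over. We write $a_v$ and $b_v$ for $a(c)$ and $b(c)$ at that time. Given a constant $\kappa\ge1$, a complete block is *solved* if $b_v\ge\sup_cV-\kappa\epsilon_r$. Let $U_r$ be the number of complete blocks of layer $r$ that are not solved.

**Claim 1.** *On $\mathcal E$,*
$$R_T\lesssim\sum_{r\le R}\Big(T\epsilon_R+\epsilon_r\ell_r\big(|\mathcal C_r|+U_r\big)\Big),\qquad\text{where }\ \epsilon_r\ell_r=2^RS_r\Lambda.$$

*Proof.* Split the regret of a round in a slot of layer $r$ into $b(c)-\pi(x_t,p_t)$ and $V(x_t)-b(c)$. Over the slot, the first terms sum to at most $1+2\sum_{1\le i<n_r}\Delta_i\lesssim n_r\epsilon_r$.

The round lies in a complete block of each layer $r'<r$. If all of these are solved, the second term is at most $2\kappa\epsilon_r$, which adds $O(n_r\epsilon_r)$ per slot. Layer $r$ has at most $S_r(T/\ell_r+|\mathcal C_r|)$ slots, so its costs so far total $O(T\epsilon_R+\epsilon_r\ell_r|\mathcal C_r|)$.

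Otherwise, let $r'$ be the first layer whose block is not solved. The second term is then at most $2\kappa\epsilon_{r'}$. We charge it to that block, which contains at most $\ell_{r'}$ rounds. ∎

## 4 Linear Valuation Functions

The following algorithm uses the uniform prices of [1], and runs a separate bandit algorithm at each estimated level.

> **Algorithm 2: Uniform prices, with one bandit per level.**
> Set $\epsilon=T^{-1/4}$ and $\alpha=\min\{(d/T)^{1/3},T^{-1/5}\}$. Cut $[-1,1]$ into $\lceil2/\epsilon\rceil$ equal intervals. Give each one a copy of Exp3 over the prices $\epsilon\mathbb Z\cap[0,1)$. In round $t$:
> 1. Get a prediction $\hat g_t$ at $x_t$ from an online least-squares forecaster, and clip it to $[-1,1]$.
> 2. With probability $\alpha$, post $p_t\sim\mathcal U([-1,1])$ and give $(x_t,2o_t-1)$ to the forecaster.
> 3. Otherwise, play and update the copy of Exp3 whose interval contains $\hat g_t$.

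**Theorem 1.** *Let $d\ge2$ and $\Phi=\min\{T^{3/4}+d^{1/3}T^{2/3},\,T^{4/5}\}$. Under Assumptions 1 and 2:*

*(i) Algorithm 2 satisfies $\mathbb ER_T\lesssim\Phi\sqrt{\log T}$ for adaptive contexts.*

*(ii) If $T$ exceeds an absolute constant, every policy has $\mathbb ER_T\gtrsim\Phi\log^{-3/2}T$ on some instance with oblivious contexts.*

The main step is the dependence on the dimension.

**Proposition 1.** *There is a fixed demand function $D^\circ$ with the following property. Let $T$ exceed an absolute constant, and let $n$ be an integer with $64\log T\le n\le\min\{d-1,T^{2/5}\}$. Every policy has*
$$\mathbb ER_T\gtrsim n^{1/3}T^{2/3}\log^{-3/2}T$$
*on some instance with i.i.d. contexts and a demand of the form $D(p,m)=D^\circ(p,m)+f(p-m)$.*

*Sketch of proof (see Appendix B).* Under $D^\circ$, a whole interval of prices is optimal and carries no information on $\theta$. The function $f$ is a rapid oscillation of height about $\epsilon$, hidden in one of about $1/\epsilon$ windows. Averaging over an unknown $\theta$ cancels it.

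The seller can try to learn $\theta$ from prices with constant regret, which takes about $n/\epsilon^2$ offers. She can instead search the windows, which takes about $n/\epsilon^2$ offers in each. Either way, she pays about $\min\{n/\epsilon^2,T\epsilon\}$. To exclude adaptive combinations of the two, we simulate all offers of the first kind from a single Gaussian observation. ∎

In these instances, $\mathbb P(\xi_t\ge z)=D^\circ(m+z,m)+f(z)$ at level $m$. The unknown part of the noise law is thus common to all contexts, as in [1]. A known dependence on the level is enough to force the factor $d^{1/3}$.

## 5 Non-Parametric Valuation Functions

We give two rules for choosing the candidates of a block of layer $r$ in a bin $c$. A *fresh* price is an independent uniform draw from the $2^r$ prices in $\epsilon_r\mathbb Z\cap[0,1)$. When there is nothing to copy, the candidate is $0$.

> **Rule O (oblivious contexts).** Fix an integer $I\ge1$. Set $\nu=\lceil R/(kI)\rceil$, $\rho=2^{k\nu}$, $s_r=\rho^2\Lambda/\delta_r$ and $S_r=(r+1)s_r$. When the block starts:
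> 1. Take $s_r$ fresh prices.
> 2. For each $j=0,\dots,r-1$, consider the complete blocks of layer $r$ in the cell of $\mathcal C_j$ containing $c$. Draw $s_r$ of them independently and uniformly, and take $a_w$ for each drawn block $w$.

> **Rule A (adaptive contexts, $q>k$).** Set $e=\lceil r/(2q-k)\rceil$. The *neighbors* of $c$ are the bins of layer $r$ in the same cell of $\mathcal C_{r-e}$, including $c$. Let $s_r$ be their number, and $S_r=3s_r$.
> 1. When the block starts, take the incumbent of each neighbor and the candidate of its most recently started slot.
> 2. Each of the other $s_r$ slots draws a fresh price when it starts.

Write $\gamma(z)=\frac{z+1}{z+2}$. Then $\gamma(2)=\frac34$, $\gamma(q)=\frac{d+\beta}{d+2\beta}$ and $\gamma(q+1)=\frac{d+2\beta}{d+3\beta}$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\eta>0$. In (i) and (ii), take $R=\lceil\log_2(T)/(\bar q+2)\rceil$.*

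*(i) Let $\bar q=q+(2-q/k)_+$. For oblivious contexts, Rule O with $I$ large enough gives $\mathbb ER_T\lesssim T^{\gamma(\bar q)+\eta}$.*

*(ii) Let $q>k$ and $\bar q=q+q/(2q-k)$. For adaptive contexts, Rule A gives $\mathbb ER_T\lesssim T^{\gamma(\bar q)}\log^3T$.*

*(iii) Let $\underline q=\max\{q,\ \min(q,k)+1\}$. For large $T$, every policy has $\mathbb ER_T\gtrsim T^{\gamma(\underline q)-\eta}$ on some instance with oblivious contexts.*

*Sketch of proof (see Appendix C).* For (i), group blocks into types according to their index, at precision $\epsilon_r$. A good price stays good when it is copied within a type. A cell on which $G$ varies by $\lambda\epsilon_r$ has about $\lambda^q$ bins, but only $\lambda^k$ types. When $q\ge2k$, a typical type has enough blocks in this cell for one of them to draw the same type at the next scale.

By induction over scales, most blocks inherit prices from $2^r$ distinct blocks of their type, through a bounded number of copies. One of these blocks has drawn a nearly optimal fresh price. When $q<2k$, additional blocks make up for the shortage. ∎

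**Corollary 1.** *Under Assumptions 1 and 3:*

*(a) For $k=1$ and oblivious contexts, the minimax exponent is $\max\{\frac34,\frac{d+\beta}{d+2\beta}\}$.*

*(b) For $d\ge2k\beta$ and oblivious contexts, it is $\frac{d+\beta}{d+2\beta}$.*

*(c) For either kind of contexts, it equals $\frac{d+2\beta}{d+3\beta}$ if and only if $d\le k\beta$.*

*Proof.* In (a) and (b), we have $\bar q=\underline q$. For (c), a separate copy of Exp3 in each cell of $\mathcal C_j$ has regret $O(T2^{-j}+\sqrt{2^{j(q+1)}T\log T})$, by (4) below. The exponent is therefore at most $\gamma(q+1)$. If $q\le k$, then $\underline q=q+1$. If $q>k$, then (ii) applies with $\bar q<q+1$. ∎

Part (c) identifies when the exponent conjectured in [1] is the right one. Their model is a special case of $k=1$, so their rate can be improved unless $d=\beta=1$.

The two theorems also show that the regression rate of the valuation class does not determine the regret. Bounded-norm linear functions in high dimension and Hölder functions with $d=2\beta$ both have squared error of order $n^{-1/2}$ from $n$ samples. For $k=1$ and oblivious contexts, their regret exponents are $4/5$ and $3/4$.

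## 6 Conclusions

When the noise depends on the valuation level, the costs of learning valuations and of searching for prices multiply in the linear model. In the Hölder model with oblivious contexts, they add, up to a factor $T^\eta$.

Two cases of the Hölder model remain open: adaptive contexts with $d>k\beta$, and oblivious contexts with $k\ge2$ and $k\beta<d<2k\beta$. In both, we improve on $\frac{d+2\beta}{d+3\beta}$ without matching the lower bound. Our lower bounds use context-dependent noise, so they do not apply to the i.i.d. noise model of [1].

## A Proof of Theorem 1

We first describe the instances used in all our lower bounds. Define
$$D_0(p)=\begin{cases}1&p\le1/8,\\ 1/(8p)&1/8\le p\le1/2,\\ (1-p)_+/2&p\ge1/2,\end{cases}\qquad \psi(p)=64\big(\tfrac18-|p-\tfrac78|\big)_+ .$$
Let $m^\circ=\int_0^1D_0\in(0.36,0.37)$. For $m\in\mathbb R^k$, write $\bar m=m_1-m^\circ$. Take $\mathcal M=\{m:|\bar m|\le2^{-7}\}$ and
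$$D(p,m)=D^\circ(p,m)+H(p,m),\qquad D^\circ(p,m)=D_0(p)+\bar m\,\psi(p).\tag{2}$$

**Lemma 1.** *Suppose that each $H(\cdot,m)$ is supported in $[1/4,1/2]$, is $\frac12$-Lipschitz and has integral zero, and that each $H(p,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Then (2) is the demand of a valuation in $[0,1]$ with mean $m_1$, and Assumption 1 holds. Moreover:*

- *On $[1/4,1/2]$, the demand lies in $[1/4,1/2]$ and the revenue is $1/8+pH(p,m)$.*
- *Elsewhere, the revenue is at most $1/8$. On $[3/4,1]$, it is at most $1/8-1/64$.*

For Bernoulli laws with means $a,b\in[1/4,1/2]$, we use
$$\mathrm{KL}(a\|b)\le\chi^2(a\|b)=\frac{(a-b)^2}{b(1-b)}\le6(a-b)^2.\tag{3}$$

**Lemma 2.** *Let $\epsilon\le2^{-8}$. Fix $G$ and $M$ contexts whose indices lie in $\mathcal M$, at pairwise sup-distance at least $\epsilon$. If $M\le T\le2^{-7}M\epsilon^{-3}$, every policy has $\mathbb ER_T\ge T\epsilon/32$ for some demand (2) and some fixed sequence of these contexts.*

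**Lower bound.** Take $\theta=(\sqrt2m^\circ,1/2,0,\dots,0)$ and the contexts $(1/\sqrt2,2i\epsilon,0,\dots,0)$, for integers $0\le i\le2^{-7}/\epsilon$. Lemma 2, with $\epsilon$ a small constant times $T^{-1/4}$, gives $\mathbb ER_T\gtrsim T^{3/4}$. This suffices when $d\le T^{1/4}$. Otherwise, apply Proposition 1 with $n=\min\{d-1,\lfloor T^{2/5}\rfloor\}$.

**Upper bound.** We use two standard results. First, consider any $n$ examples with $\|x\|\le1$ and labels in $[-1,1]$, and any comparator with $\|\theta\|\le1$. The square-loss regret is at most $1+d\log(1+n/d)$ for the Vovk–Azoury–Warmuth forecaster [17, Section 11.8], and $O(\sqrt n)$ for projected gradient descent [18]. We use the former if $d\le T^{2/5}$, and the latter otherwise. Clipping does not increase the loss.

Second, consider Exp3 with $K$ arms and learning rate $\lambda$, called on an adaptively chosen number $n$ of rounds. Its expected regret against any fixed arm is at most $\log(K)/\lambda+\lambda K\,\mathbb E[n]/2$ [19, proof of Theorem 3.1]. With a suitable common $\lambda$, $M$ copies sharing $T$ rounds therefore have total expected regret at most
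$$\sqrt{2MKT\log K}.\tag{4}$$

Under a uniform price, $2o_t-1$ has conditional mean $g(x_t)$. The exploration coin is independent of $e_t=\hat g_t-g(x_t)$. Hence $\alpha\sum_t\mathbb Ee_t^2$ equals the expected square-loss regret of the forecaster. This is $O(d\log T)$ in the first case and $O(\sqrt{\alpha T})$ in the second. In both cases, the Cauchy–Schwarz inequality gives $\sum_t\mathbb E|e_t|\lesssim\alpha T\sqrt{\log T}$.

For each interval, project its center onto the set of admissible levels, and take the best grid price at that level. Whenever the interval contains $\hat g_t$, this price loses at most $2L(|e_t|+\epsilon)+\epsilon$. By (4),
$$\mathbb ER_T\lesssim\alpha T+\sum_t\mathbb E|e_t|+T\epsilon+\epsilon^{-1}\sqrt{T\log T}\lesssim\Phi\sqrt{\log T}.\qquad∎$$

## B Proof of Proposition 1

**Step 1: the instances.** Set
$$J=4\lceil4\log T\rceil,\qquad \epsilon=2^{-8}J^{-1}(n/T)^{1/3},\qquad \sigma=\epsilon\sqrt J.$$
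Let $\tau(y)=\frac12(\epsilon-|y|)_+$ and
$$h(y)=2^{-J}\sum_{i=0}^J(-1)^i\binom Ji\,\tau\big(y+(J-2i)\epsilon\big).$$
The function $h$ is $\frac12$-Lipschitz, has integral zero, and vanishes for $|y|\ge(J+1)\epsilon$. It satisfies $|h|\le\epsilon/2$ and $h(0)=2^{-J}\binom J{J/2}\epsilon/2\ge\epsilon/\sqrt{8J}$.

By Fejér's formula, $\tau(y)=\int e^{\mathrm i\omega y}\mu(d\omega)$ for a positive measure $\mu$ of mass $\epsilon/2\le1$. Since $4$ divides $J$, the binomial theorem gives
$$h(y)=\int\sin^J(\omega\epsilon)\,e^{\mathrm i\omega y}\,\mu(d\omega).\tag{5}$$

Choose $K=\lfloor1/(48J\epsilon)\rfloor$ disjoint windows $W_1,\dots,W_K\subset[5/16,7/16]$ of length $6J\epsilon$, with centers $w_j$. Draw $j$ uniformly from $\{1,\dots,K\}$, and independently $u$ uniformly from $\{\pm n^{-1/2}\}^n$. Set
$$H(p,m)=h(p-w_j-\bar m),\qquad\theta=(\sqrt2m^\circ,u/2).$$
Let the $z_t$ be independent $\mathcal N(0,I_n)$ vectors. Set $x_t=(1/\sqrt2,2\sigma z_t)$ if $\|z_t\|\le2\sqrt n$, and $x_t=(1/\sqrt2,0)$ otherwise. Any remaining coordinates are zero.

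Since $n\le T^{2/5}$, we have $2\sigma\sqrt n\le2^{-7}$. Hence $g(x_t)\in\mathcal M$, Assumption 2 holds, and Lemma 1 applies. It suffices to bound the regret on average over $(u,j)$.

Call a price in $[3/4,1]$ a *probe*. Set $N_1=\lfloor T\epsilon\rfloor$ and $N_0=\lceil8T/K\rceil$. For large $T$, we have $n\le N_1$ and $N_0\le\min\{T/2,\,800JT\epsilon\}$. Let $\mathcal F$ be the event that:

- $\|z_t\|\le2\sqrt n$ and $\sigma|u^\top z_t|\le J\epsilon$ for all $t$;
- $\sum_{t\in S}z_tz_t^\top\preceq JN_1I_n$ for every set $S$ of at most $N_1$ rounds.

The first condition fails with probability at most $T(e^{-n/2}+2e^{-J/2})$. An $N_1\times n$ standard Gaussian matrix has operator norm above $\sqrt{N_1}+\sqrt n+y$ with probability at most $e^{-y^2/2}$ [20]. Taking $y=2\sqrt{N_1\log T}$ and a union bound, the second condition fails with probability at most $T^{-N_1}$. Thus $\mathbb P(\mathcal F)=1-o(1)$.

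Let $\mathcal B$ be the event that the policy posts $N_0$ prices in $W_j$ before it has posted $N_1$ probes. Every probe costs at least $1/64$. On $\mathcal F$, the perturbation is supported in $W_j$, so every price outside $W_j$ costs at least $h(0)/4$. Therefore
$$R_T\ge\min\{N_1/64,\ Th(0)/8\}\gtrsim T\epsilon/\sqrt J\qquad\text{on }\mathcal F\setminus\mathcal B.$$
This is the claimed order. It remains to show that $\mathbb P(\mathcal B)\le1/8+o(1)$.

**Step 2: removing the probes.** Consider an auxiliary experiment. A learner first receives $Y\sim\mathcal N(\lambda u,\lambda I_n)$, where $\lambda=n/32$, and then sees $z_t$ in round $t$. For her first $N_0$ prices in $W_j$, the outcome has mean
$$D_0(p_t)+h(p_t-w_j-\sigma u^\top z_t).$$
In all other rounds, it has mean $D_0(p_t)$. She runs the given policy and forwards these outcomes to it, except that she answers probes herself.

To do so, she keeps a matrix $A$, initially $\lambda I_n$, and a vector $Y'$, initially $Y$. At a probe, she sets $\phi=(n/T)^{1/3}z_t$, draws an independent $\zeta_0\sim\mathcal N(0,1)$, and computes
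$$\zeta=\phi^\top A^{-1}Y'+(1-\phi^\top A^{-1}\phi)^{1/2}\zeta_0,\qquad Y'\leftarrow Y'-\zeta\phi,\qquad A\leftarrow A-\phi\phi^\top.$$
She stops the simulation, and posts $0$ from then on, at the $N_1$-th probe or if $A$ would cease to be positive definite. The latter does not happen on $\mathcal F$, where $\sum\phi\phi^\top\preceq2^{-8}nI_n$.

Condition on $u$, $j$, all the $z_t$, and the previous outcomes and values of $\zeta$. Suppose that $Y'\sim\mathcal N(Au,A)$ before an update. Then $\zeta\sim\mathcal N(\phi^\top u,1)$ and $\mathrm{Cov}(Y',\zeta)=\phi$. The updated $Y'$ is therefore independent of $\zeta$, and has law $\mathcal N(Au,A)$ for the updated $A$. By induction, this holds at every probe.

She clips $2^{-8}J^{-1/2}\zeta$ to $[-2^{-7},2^{-7}]$, calls the result $\tilde m$, and answers with a Bernoulli variable of mean $D_0(p_t)+\tilde m\psi(p_t)$. Before clipping, the expectation is $\sigma u^\top z_t$, whose absolute value is at most $2^{-8}$ on $\mathcal F$. Clipping thus requires a deviation of $\sqrt J$ standard deviations. It changes the probability of a sale by at most $e^{-J/2}\le T^{-8}$.

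On $\mathcal F$, the real and simulated runs can therefore be coupled, with failure probability at most $T^{-7}$, until the count $N_0$ or $N_1$ is reached. Let $P_j$ be the law of the auxiliary learner's observations and internal randomness, averaged over $u$. We obtain
$$\mathbb P(\mathcal B)\le\frac1K\sum_{j=1}^KP_j(W_j\text{ receives at least }N_0\text{ prices})+o(1).\tag{6}$$

**Step 3: the parameter stays uncertain.** Fix $j$ and $t$. Let $\nu_t$ be the posterior law of $u$ before round $t$ of the auxiliary experiment, and draw $u'$ from $\nu_t$.

Let $Q$ be the joint law obtained by taking $Y\sim\mathcal N(0,\lambda I_n)$ and $h=0$, while generating $u'$ from the observations by the same rule. Under $Q$, the vectors $u$ and $u'$ are independent. By Hoeffding's inequality,
$$Q(\|u-u'\|<1)=Q(u^\top u'>1/2)\le e^{-n/8}.$$

Consider the second moment under $Q$ of the likelihood ratio of the true joint law. The observation $Y$ contributes a factor $e^\lambda$. By (3), each of the at most $N_0$ perturbed rounds contributes a conditional factor of at most $1+\frac32\epsilon^2$. The second moment is thus at most $\exp(\lambda+\frac32\epsilon^2N_0)\le e^{n/16}$. The Cauchy–Schwarz inequality gives
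$$\mathbb P(\|u-u'\|<1)\le e^{-n/32}\le T^{-2}.\tag{7}$$

**Step 4: the window stays hidden.** The vector $z_t$ is independent of $u$ and of the past. Hence
$$\mathbb E\Big|\int e^{-\mathrm i\omega\sigma u^\top z_t}\,\nu_t(du)\Big|^2=\mathbb E\,e^{-\omega^2\sigma^2\|u-u'\|^2/2}.$$
For $|\omega\epsilon|>1/2$, this is at most $e^{-J/8}+T^{-2}\le2T^{-2}$, by (7). For $|\omega\epsilon|\le1/2$, we have $\sin^{2J}(\omega\epsilon)\le4^{-J}\le T^{-2}$. Applying the Cauchy–Schwarz inequality to (5) yields
$$\mathbb E\sup_y\Big(\int h(y-\sigma u^\top z_t)\,\nu_t(du)\Big)^2\le2T^{-2}.$$

Let $P_0$ be the analogue of $P_j$ with $h=0$. The law of $Y$ is the same under both, and observing $z_t$ does not change the posterior. The chain rule and (3) therefore give $\mathrm{KL}(P_j\|P_0)\le12/T$.

The law $P_0$ does not depend on $j$, and at most $T/N_0\le K/8$ windows can receive $N_0$ prices. By Pinsker's inequality, the right-hand side of (6) is at most $1/8+o(1)$. ∎

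## C Proof of Theorem 2

The upper bounds follow from Claim 1 and two estimates of the number of unsolved blocks.

**Lemma 3.** *For oblivious contexts and Rule O, with $\kappa=2^I(3+6L)$ and $\bar q=q+(2-q/k)_+$,*
$$\mathbb E[U_r\mathbb 1_{\mathcal E}]\lesssim\delta_rT/\ell_r+2^{r\bar q}.$$

**Lemma 4.** *For adaptive contexts and Rule A, with $\kappa$ a large enough constant, $\mathbb E[U_r\mathbb 1_{\mathcal E}]\lesssim\Lambda2^{rq}$.*

**Upper bounds.** Under Rule O, $S_r\lesssim R\rho^2\Lambda2^{R-r}$. Since $\bar q\ge1$, Claim 1 and Lemma 3 give
$$\mathbb ER_T\lesssim RT2^{-R}+R^2\rho^2\Lambda^2\,2^{R(\bar q+1)}\lesssim\rho^2\,T^{\gamma(\bar q)}\log^4T.$$
As $\rho\lesssim T^{1/I}$, any $I>2/\eta$ proves (i).

Under Rule A, $S_r\lesssim2^{eq}\lesssim2^{rq/(2q-k)}$. Claim 1 and Lemma 4 give $\mathbb ER_T\lesssim RT2^{-R}+R\Lambda^22^{R(\bar q+1)}$, which proves (ii).

**Lower bounds.** We define $G$ on a finite set of contexts. McShane's theorem extends each coordinate to $[0,1]^d$ with the same Hölder constant, and clipping the first coordinate keeps $G$ in $\mathcal M$.

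*The exponent $\gamma(q)$.* In (2), take
$$H(p,m)=\bar m\Big[\big(\tfrac1{16}-|p-\tfrac5{16}|\big)_+-\big(\tfrac1{16}-|p-\tfrac7{16}|\big)_+\Big].$$
Take a grid of $M\asymp\epsilon^{-q}$ contexts with spacing $(2\epsilon)^{1/\beta}$. Give them the indices $(m^\circ\pm\epsilon,0,\dots,0)$, with independent uniform signs. Show each context $\lfloor T/M\rfloor$ times, and ignore the remaining rounds. For $\epsilon$ a small constant times $T^{-1/(q+2)}$, this number lies between $1$ and $2^{-15}\epsilon^{-2}$.

Under the sign $+$, prices $p\ge3/8$ cost at least $\epsilon/64$. Under the sign $-$, so do prices $p<3/8$. Since $\psi\le\min\{8,128D_0\}$ and $\epsilon\le2^{-8}$, one visit contributes at most $2^{14}\epsilon^2$ to the divergence between the two signs. By Pinsker's inequality, flipping one sign changes the law of the run by at most $1/2$ in total variation. Each visit thus costs at least $\epsilon/256$ on average, and $\mathbb ER_T\gtrsim T\epsilon\asymp T^{\gamma(q)}$.

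*The exponent $\gamma(\min(q,k)+1)$.* Fix an integer $A\ge2$, and set $B=\lceil(2A)^\beta\rceil$ and $N=\min\{A^d,B^k\}$. Choose injections $\varphi$ and $\iota$ from $\{1,\dots,N\}$ into $\{0,2,\dots,2A-2\}^d$ and $\{0,\dots,B-1\}^k$, respectively. For a word $w\in\{1,\dots,N\}^n$, let
$$x_w=\sum_{i\le n}\varphi(w_i)(2A)^{-i},\qquad G(x_w)=(m^\circ,0,\dots,0)+2^{-7}\sum_{i\le n}\iota(w_i)B^{-i-1}.$$
If two words first differ at position $i$, their contexts are at distance at least $(2A)^{-i}$. Their indices are at distance at most $B^{-i}\le(2A)^{-i\beta}$, so Assumption 3 holds.

The $N^n$ indices are separated by $\epsilon=2^{-7}B^{-n-1}$. Take the smallest $n$ with $T\le2^{-7}N^n\epsilon^{-3}$, and let $\chi=\log N/\log B$. Then $\epsilon\asymp T^{-1/(\chi+3)}$, and $N^n\le T$ for large $T$. Lemma 2 gives $\mathbb ER_T\gtrsim T^{\gamma(\chi+1)}$. Since $\chi\to\min(q,k)$ as $A\to\infty$, this proves (iii). ∎

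## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

On $[1/8,1]$, the slope of $D_0$ lies in $[-8,-1/2]$. The functions $H(\cdot,m)$ and $\bar m\psi$ are $\frac12$-Lipschitz, with disjoint supports in this interval. Hence $D(\cdot,m)$ is non-increasing, from $1$ to $0$. Since $\int\psi=1$, its integral over $[0,1]$ is $m_1$. Assumption 1 follows from $\psi\le8$.

Monotonicity gives $D\in[1/4,1/2]$ on $[1/4,1/2]$. We have $pD_0(p)\le1/8$ everywhere, with equality on $[1/8,1/2]$. Finally, $D\le\min\{1/8,1-p\}$ on $[3/4,1]$, so the revenue there is at most $7/64$. ∎

### D.2 Proof of Lemma 2

Let $m^1,\dots,m^M$ be the indices, and let $\tau(y)=\frac12(\epsilon-|y|)_+$. Place $K=\lfloor1/(16\epsilon)\rfloor\ge16$ disjoint windows of length $4\epsilon$ in $[1/4,1/2]$, with centers $w_j$. Draw $j_1,\dots,j_M$ independently and uniformly, and set
$$H(p,m)=\sum_{i\le M}\Big(1-\frac{2\|m-m^i\|_\infty}\epsilon\Big)_+\big[\tau(p-w_{j_i}+\epsilon)-\tau(p-w_{j_i}-\epsilon)\big].$$
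At most one term is non-zero for each $m$, so Lemma 1 applies. Show each context $n=\lfloor T/M\rfloor\le K/(4\epsilon^2)$ times, and ignore the remaining rounds.

Fix $i$ and the windows of the other contexts. Let $P_j$ be the law of the run when $j_i=j$, and $P_0$ its law when the $i$-th term is deleted. Let $N_j$ count the visits to context $i$ with a price in window $j$. By (3), $\mathrm{KL}(P_0\|P_j)\le\frac32\epsilon^2\,\mathbb E_0N_j$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_j\frac{\mathbb E_jN_j}n\le\frac1K+\sqrt{\frac{3\epsilon^2n}{4K}}\le\frac12.$$
A price outside the correct window costs at least $\epsilon/8$. The average regret is thus at least $Mn\epsilon/16\ge T\epsilon/32$. ∎

### D.3 Proof of Lemma 3

Condition on the contexts, and fix the layer $r$. Let $\mathcal V$ be the set of its blocks that are complete by round $T$, so that $|\mathcal V|\le T/\ell_r+|\mathcal C_r|$. The starting and completion times of all blocks are now deterministic. The draws of Rule O are therefore mutually independent. We write $u\to w$ if block $u$ draws block $w$.

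**Step 1: types and scales.** Partition $\mathbb R^k$ into cubes of side $\epsilon_r$. The *type* of a block is the cube containing the value of $G$ at the center of its bin. Contexts in bins of the same type have indices within $3\epsilon_r$ of each other.

Set $j_i=r-\min\{i\nu,\lceil r/k\rceil\}$ and $M_i=2^{k(r-j_i)}$. Let $I'\le I$ be the first $i$ with $i\nu\ge\lceil r/k\rceil$. Then $M_0=1$, each ratio $M_i/M_{i-1}$ is an integer at most $\rho$, and $2^r\le M_{I'}\le2^{r+k}$.

An *$i$-class* consists of the blocks of $\mathcal V$ with a given type in a given cell of $\mathcal C_{j_i}$. Each cell has at most $2^kM_i$ classes. Let $\mathcal Q_i(v)$ be the set of blocks in the $i$-class of $v$ that are complete when $v$ starts. Let $N_i(v)$ be the number of all blocks of $\mathcal V$ in the same cell of $\mathcal C_{j_i}$ as $v$.

Let $X$ be a subset of an $i$-class, none of whose members is the first block of its bin. If $v$ is the last member of $X$ to start, then
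$$|X|\le|\mathcal Q_i(v)|.\tag{8}$$
Indeed, sending each block to the previous block of its bin is an injection from $X$ into $\mathcal Q_i(v)$.

**Step 2: exceptional blocks.** Define constants $A_0=1$ and $A_i=A_{i-1}(1+4A_{i-1})$. Let $Z$ be the set of $v\in\mathcal V$ that are first in their bin, or that satisfy
$$|\mathcal Q_i(v)|<\max\{\delta_rN_i(v)/M_i,\ 4A_{i-1}M_i\}\quad\text{for some }1\le i\le I'.$$
Applying (8) in each class gives
$$|Z|\lesssim|\mathcal C_r|+\sum_{i\le I'}\big(\delta_r|\mathcal V|+|\mathcal C_{j_i}|M_i^2\big)\lesssim\delta_r|\mathcal V|+2^{r\bar q}.\tag{9}$$
The last step uses $|\mathcal C_{j_i}|M_i^2\lesssim2^{rq+(2k-q)(r-j_i)}$ and $0\le r-j_i\le r/k+1$.

For $E\subset\mathcal V$, let $X_i(E)$ be the set of blocks $v\in\mathcal V\setminus Z$ with
$$|(E\cup Z)\cap\mathcal Q_i(v)|>\frac{|\mathcal Q_i(v)|}{4A_{i-1}}.$$
Define recursively $B_0(E)=E\cup Z$ and $B_i(E)=B_{i-1}(E\cup X_i(E))$.

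Call a set $\mathcal Q$ *$i$-closed* if $\mathcal Q_i(v)\subset\mathcal Q$ for all $v\in\mathcal Q$. The set $\mathcal V$ and every $\mathcal Q_i(u)$ are $i$-closed, and an $i$-closed set is $(i-1)$-closed. We claim that for every $E$ and every $i$-closed $\mathcal Q$,
$$|B_i(E)\cap\mathcal Q|\le A_i\,|(E\cup Z)\cap\mathcal Q|.\tag{10}$$

This is clear for $i=0$. For $i\ge1$, apply (8) to the part of $X_i(E)\cap\mathcal Q$ in each $i$-class. The resulting sets $\mathcal Q_i(v)$ are disjoint subsets of $\mathcal Q$, so
$$|X_i(E)\cap\mathcal Q|\le4A_{i-1}\,|(E\cup Z)\cap\mathcal Q|.$$
The induction hypothesis, applied to $E\cup X_i(E)$, gives (10).

**Step 3: the other blocks reach many blocks of their type.** For $v\notin B_i(E)$, we define a procedure $\mathrm{Grow}_i(v,E)$ that inspects draws one at a time. Unless it fails, it returns $M_i$ blocks of the type of $v$, all outside $E\cup Z$. Each of them is reachable from $v$ by at most $2^i-1$ arrows.

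The call $\mathrm{Grow}_0(v,E)$ returns $\{v\}$. For $i\ge1$, the procedure is as follows.

1. Set $\Gamma_0=\mathrm{Grow}_{i-1}(v,E\cup X_i(E))$ and $\Gamma=\Gamma_0$.
2. Inspect in turn the $s_rM_{i-1}$ draws made by the blocks of $\Gamma_0$ in the partition $\mathcal C_{j_i}$. A draw $u\to w$ is a *success* if $w\in\mathcal Q_i(u)\setminus B_{i-1}(E\cup\Gamma)$. In that case, add $\mathrm{Grow}_{i-1}(w,E\cup\Gamma)$ to $\Gamma$.
3. Return $\Gamma$ once $|\Gamma|=M_i$. Declare failure if a recursive call fails, or if $s_rM_{i-1}/\rho$ consecutive draws bring no success.

Each success adds $M_{i-1}$ new blocks. Fewer than $\rho$ successes are needed, so the draws do not run out. The stated properties follow by induction.

No draw is inspected twice. Indeed, the draws of $u$ in $\mathcal C_{j_i}$ are inspected only by a call of order $i$ whose set $\Gamma$ contains $u$. Every later call of order $i$ has $u$ in its excluded set.

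Now let $u\in\Gamma_0$, so that $u\notin Z\cup X_i(E)$. By (10),
$$|B_{i-1}(E\cup\Gamma)\cap\mathcal Q_i(u)|\le A_{i-1}\big(|(E\cup Z)\cap\mathcal Q_i(u)|+M_i\big)\le\tfrac12|\mathcal Q_i(u)|.$$
Given all previously inspected draws, the next draw is thus a success with probability at least
$$\frac{|\mathcal Q_i(u)|}{2N_i(u)}\ge\frac{\delta_r}{2M_i}.$$
Each wait for a success fails with probability at most $\exp(-\delta_rs_r/(2\rho^2))=e^{-\Lambda/2}\le T^{-3}$. A call of order $I'$ involves at most $M_{I'}-1\lesssim T$ waits, so it fails with probability $O(T^{-2})$.

**Step 4: these blocks are solved.** Let $v\notin B_{I'}(\emptyset)$ have bin $c$, and let $p^*$ be the best grid price at the center of $c$. Suppose that $\mathrm{Grow}_{I'}(v,\emptyset)$ returns $\Gamma$. The blocks of $\Gamma$ hold at least $2^r\Lambda$ fresh prices, which are independent of $\Gamma$. With probability at least $1-e^{-\Lambda}$, some $w\in\Gamma$ tests $p^*$. On $\mathcal E$, inequality (1) then gives
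$$b_w\ge\sup_cV-(3+6L)\epsilon_r.$$

For an arrow $u\to u'$ within a type, block $u$ tests $a_{u'}$. This price earns at least $b_{u'}-3L\epsilon_r$ in the bin of $u$. By (1), $b_u\ge b_{u'}-(2+5L)\epsilon_r$. Following the path from $v$ to $w$ shows that $v$ is solved.

Summing the failure probabilities over $v$ gives $\mathbb E[U_r\mathbb 1_{\mathcal E}]\le|B_{I'}(\emptyset)|+O(1)$. Inequalities (10) and (9) conclude the proof. ∎

### D.4 Proof of Lemma 4

Define types as in D.3. A class now consists of the bins of a given type in a given cell of $\mathcal C_{r-e}$. There are $O(2^{(r-e)q+ek})$ classes, and $s_r\asymp2^{eq}$. For each class, fix the best grid price $p^*$ at one of its contexts.

Whatever the past, each fresh price drawn in the class equals $p^*$ with probability $2^{-r}$. The probability that $2^r\Lambda$ fresh prices are drawn in the class before any equals $p^*$ is at most $e^{-\Lambda}\le T^{-6}$. There are $O(T)$ classes, so we may exclude this event for all of them.

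Suppose that $p^*$ is first drawn in the class at round $t_0$, in the bin $c'$. At any later time, either that slot is the most recent one of $c'$, or it is over. In the latter case, (1) shows that the incumbent of $c'$ is within $O(\epsilon_r)$ of optimal throughout the class. Every block of the class that starts after $t_0$ therefore has such a price among its candidates. On $\mathcal E$, it is solved when it becomes complete.

At most $2^r\Lambda/s_r$ blocks of the class are complete before $t_0$, and the same bound covers the whole run if $p^*$ is never drawn. At most one block per bin has started without being complete at $t_0$. Since $e(2q-k)\ge r$,
$$U_r\lesssim|\mathcal C_r|+2^{(r-e)q+ek}\cdot2^{r-eq}\Lambda\lesssim\Lambda2^{rq}.\qquad∎$$
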